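# Platonic Quantizers for Student Sources with Matched Parameterized Distortion Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantizer with parameterized distortion measures, each reproduction point carries an adjustable parameter, such as the flight height of an unmanned aerial vehicle (UAV). We ask whether such a quantizer can be optimized exactly for a non-uniform planar source and finitely many points. We treat the matched case, in which the antenna exponent and the path-loss exponent are the same number $\gamma\ge1$, and the Student density proportional to $(1+\|\boldsymbol\omega\|^2)^{-\gamma-2}$. For every $N\ge6$ we prove a lower bound on the average distortion of $N$ points. It is attained if and only if $N=6$ or $N=12$. The optimal UAV positions are then the vertices of a regular octahedron or icosahedron in hyperbolic space, with fixed center and size and arbitrary orientation. For $\gamma=1$ and $N=4$ we prove the same for the tetrahedron. None of these optima has a common height. The proof extends Fejes Tóth's moment theorem on the sphere, for convex costs, to points with individual parameters.

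## I. Introduction

An $N$-level quantizer assigns each source sample to one of $N$ reproduction points. Guo, Walk, and Jafarkhani [1] gave each point its own distortion parameter and optimized points and parameters jointly. In their application, the points are the ground positions of UAVs and the parameters are flight heights. They showed that a uniform source on an interval is best served by equally spaced UAVs at a common height. In the plane, they derived the asymptotic optimum for uniform sources under a common-height restriction [2]. For a non-uniform planar source, the simulations in [1] show a clear gain from unequal heights, but they do not identify a global optimum.

This suggests a question. *Is there a non-uniform planar source whose parameter optimized quantizers can be found exactly at finite $N$, and what replaces the common height?* We show that Student sources with matched antennas have this property for $N=6$ and $N=12$, and for $N=4$ when the exponent is one. The common height is replaced by a common hyperbolic distance from a point above the center of the source, and the UAVs form a Platonic solid around that point.

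Exact planar optima are scarce even without parameters. The three-point quantizer of the Gaussian, for example, was treated only recently, with computer assistance [3]. The closest earlier result is Fejes Tóth's moment theorem on the sphere [4, Ch. V]; see [5] for an extension to surfaces. It shows that the Platonic solids with triangular faces are optimal if all points use the *same* increasing function of distance. Unequal cells were handled in [6], [7] for problems whose optimal regions remain convex polygons. With free heights, the regions have circular boundaries and may be disconnected, so these arguments do not apply directly.

We therefore choose a different convex partition for each distortion level, and bound the area covered by unequal spherical caps through the cubic mean of their areas. The use of circular segments, supporting planes, and Euler's formula goes back to Fejes Tóth. He also used power means for planar packings and coverings by unequal circles [4, Ch. III].

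*Notation.* We write $[N]=\{1,\dots,N\}$ and $x_\pm=\max(\pm x,0)$. Vectors are bold. Area on the unit sphere $S^2$ is denoted by $|\cdot|$, and $\sigma=|\cdot|/4\pi$. The *cap of size $w$* centered at $\mathbf c$ is $\{\mathbf u\in S^2:1-\langle\mathbf c,\mathbf u\rangle\le w\}$. For $0\le w\le2$ its area is $2\pi w$.

## II. System Model

A UAV at ground position $\mathbf q\in\mathbb R^2$ and height $h>0$ has an antenna whose gain is the $\kappa$th power of the cosine of the radiation angle. With path-loss exponent $\alpha$, a terminal at $\boldsymbol\omega$ needs a transmit power proportional to $(\|\boldsymbol\omega-\mathbf q\|^2+h^2)^{(\alpha+\kappa)/2}/h^\kappa$, see [2]. The model of [1] has $\kappa=1$.

We assume throughout that the antenna is *matched*, meaning $\kappa=\alpha=\gamma\ge1$, and that the terminals follow the Student density with the corresponding tail:
$$
D(\boldsymbol\omega,\mathbf q,h)=\Big(\frac{\|\boldsymbol\omega-\mathbf q\|^2+h^2}{h}\Big)^{\gamma},\qquad
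\lambda(\boldsymbol\omega)=\frac{\gamma+1}{\pi(1+\|\boldsymbol\omega\|^2)^{\gamma+2}}. \tag{1}
$$
For $\gamma=1$ this is the distortion of [1] with $\alpha=1$. For $\gamma=2$ it describes free-space propagation with a $\cos^2$ antenna. We minimize
$$
\bar D(\mathbf Q,\mathbf h)=\int_{\mathbb R^2}\min_{n\in[N]}D(\boldsymbol\omega,\mathbf q_n,h_n)\,\lambda(\boldsymbol\omega)\,d\boldsymbol\omega
$$
over all ground positions $\mathbf Q$ and all heights $\mathbf h$.

## III. Optimizing Quantizers on the Sphere

We first move the problem to the sphere. The lifting is standard for Möbius diagrams [8], and the same geometry underlies the Möbius invariance of the Cauchy family [9]. For $\mathbf p\in\mathbb R^3$ and $\mathbf u\in S^2$, let
$$
\ell_{\mathbf p}(\mathbf u)=\sqrt{1+\|\mathbf p\|^2}-\langle\mathbf p,\mathbf u\rangle .
$$

**Lemma 1.** *The map $(\mathbf q,h)\mapsto\mathbf p=(2\mathbf q,\|\mathbf q\|^2+h^2-1)/(2h)$ is a bijection onto $\mathbb R^3$. Under (1),*
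$$
\bar D(\mathbf Q,\mathbf h)=(\gamma+1)\int_{S^2}\min_n\ell_{\mathbf p_n}^{\,\gamma}\,d\sigma .
$$

*Proof.* We have $p_0:=\sqrt{1+\|\mathbf p\|^2}=(\|\mathbf q\|^2+h^2+1)/(2h)$. The inverse map is $h=1/(p_0-p_3)$, $\mathbf q=h(p_1,p_2)$. For the stereographic image $\mathbf u=(2\boldsymbol\omega,\|\boldsymbol\omega\|^2-1)/(1+\|\boldsymbol\omega\|^2)$, expansion gives
$$
(\|\boldsymbol\omega-\mathbf q\|^2+h^2)/h=(1+\|\boldsymbol\omega\|^2)\,\ell_{\mathbf p}(\mathbf u).
$$
Finally, $d\sigma=\pi^{-1}(1+\|\boldsymbol\omega\|^2)^{-2}d\boldsymbol\omega$. ∎

Write $\mathbf p=\mathbf c\sinh s$ with $\mathbf c\in S^2$ and $s\ge0$. Then $s$ is the distance from $(\mathbf q,h)$ to $(\mathbf 0,1)$ in the upper half-space model of hyperbolic space. We use the parameter $\eta=e^{-s}\in(0,1]$, in terms of which
$$
\ell_{\mathbf p}(\mathbf u)=t_\eta\big(1-\langle\mathbf c,\mathbf u\rangle\big),\qquad t_\eta(v)=\eta+\frac{1-\eta^2}{2\eta}\,v .
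$$

### A. The area covered by unequal caps

For $N\ge4$, let $\triangle_N$ be the spherical triangle with angles $\pi/2$, $\pi/3$, and $\theta_0=\pi N/(6N-12)$. Its area is $4\pi/(12N-24)$. The leg $r$ and the hypotenuse $R$ enclosing the angle $\theta_0$ satisfy
$$
\cos r=\frac1{2\sin\theta_0},\qquad \cos R=\frac{\cot\theta_0}{\sqrt3},\qquad \sin r=\frac{\sqrt3}2\sin R. \tag{2}
$$
Put $v_r=1-\cos r$ and $v_R=1-\cos R$.

Center a cap of size $v$ at the vertex with angle $\theta_0$. Let $f(v)$ be the fraction of this angle over which the boundary of the cap lies in $\triangle_N$. Thus $f=1$ on $[0,v_r]$ and $f=0$ beyond $v_R$. The fraction of $\triangle_N$ covered by the cap is
$$
F(v)=\frac N2\int_0^vf .
$$
For $N=4,6,12$, the Voronoi cells of the vertices of the regular tetrahedron, octahedron, and icosahedron split into copies of $\triangle_N$. Caps of size $v$ at these vertices therefore cover the fraction $F(v)$ of the sphere.

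**Lemma 2.** *Let $\mathcal C_1,\dots,\mathcal C_N$ be caps of sizes $w_n\ge0$. Assume that $N\ge6$ and all $w_n\le2/3$, or that $N=4$ and all $w_n<1$. Then, for every $v\in(v_r,v_R)$,*
$$
\sigma\Big(\bigcup_n\mathcal C_n\Big)\le F(v)+\frac{f(v)}2\sum_{n=1}^N\frac{w_n^3-v^3}{3v^2}. \tag{3}
$$
*Moreover, the covered fraction is at most $F\big((\frac1N\sum_nw_n^3)^{1/3}\big)$.*

*Proof.* See Appendix A. ∎

### B. A moment theorem with free parameters

Let $\varphi$ be convex and continuously differentiable on $(0,\infty)$, with $\varphi'>0$. Define
$$
M_N(\varphi)=\min_{0<\eta\le1}\ \frac N2\int_0^{v_R}\varphi(t_\eta(v))f(v)\,dv. \tag{4}
$$
As a function of $s=-\ln\eta$, the integral is strictly convex, decreases at $s=0$, and tends to infinity. It therefore has a unique minimizer $\eta_*\in(0,1)$.

**Theorem 1.** *Let $N\ge6$ and $\varphi$ be as above, or let $N=4$ and $\varphi(t)=t$. Then all $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^3$ satisfy*
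$$
\int_{S^2}\varphi\big(\min_n\ell_{\mathbf p_n}\big)\,d\sigma\ge M_N(\varphi).
$$
*Equality holds if and only if $N\in\{4,6,12\}$, all parameters equal $\eta_*$, and the directions $\mathbf c_n$ are the vertices of a regular tetrahedron, octahedron, or icosahedron, respectively.*

*Proof.* See Appendix B for $N\ge6$ and Appendix C for $N=4$. ∎

*Remark.* With a common parameter, Fejes Tóth's inequality needs only monotonicity of $\varphi$. With free parameters this is not enough. Take $\varphi=1_{(\epsilon,\infty)}+1_{(1,\infty)}$ with $\epsilon=1/(2N)$. The expression in (4) is at least $1$ for every $\eta$. Yet $\eta_1=1$ and $\eta_2<\epsilon$ give a cost below $1$.

### C. The optimal quantizers in the plane

**Theorem 2.** *Let $D$ and $\lambda$ be given by (1). Let $N\ge6$ and $\gamma\ge1$, or let $N=4$ and $\gamma=1$. Then every $N$-level quantizer satisfies*
$$
\bar D(\mathbf Q,\mathbf h)\ge(\gamma+1)M_N(t^\gamma).
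$$
*The bound is attained if and only if $N\in\{4,6,12\}$. In these cases, the parameter optimized quantizers are exactly*
$$
\mathbf q_n=\frac{m\,(c_{n1},c_{n2})}{1-m\,c_{n3}},\qquad h_n=\frac{\sqrt{1-m^2}}{1-m\,c_{n3}},\qquad n\in[N]. \tag{5}
$$
*Here the $\mathbf c_n\in S^2$ are the vertices of an arbitrarily oriented regular tetrahedron, octahedron, or icosahedron, and $m\in(0,1)$ is the unique root of*
$$
\int_0^{v_R}(1-m+mv)^{\gamma-1}(1-m-v)f(v)\,dv=0. \tag{6}
$$

*Proof.* Apply Lemma 1 and Theorem 1 with $\varphi(t)=t^\gamma$. With $m=\tanh s$, equation (6) is the stationarity condition for (4). Formula (5) is the inverse map of Lemma 1. ∎

## IV. Optimal Deployments

For $\gamma=1$, equation (6) says that $m$ is the mean of $1-v$ over $\triangle_N$. Projecting the triangle onto the tangent plane at its vertex gives
$$
m=\frac{3(N-2)}{2\pi}\,\sin r\,\arccos\frac{2\cos\theta_0}{\sqrt3},\qquad M_N(t)=\sqrt{1-m^2}. \tag{7}
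$$

| $N$ | solid | $m$ | minimum of $\bar D$ | range of optimal heights |
|---|---|---|---|---|
| 4 | tetrahedron | 0.7449 | 1.3344 | 0.382 to 2.615 |
| 6 | octahedron | 0.8312 | 1.1120 | 0.304 to 3.294 |
| 12 | icosahedron | 0.9159 | 0.8029 | 0.210 to 4.772 |

*Example.* Let $N=4$ and $\gamma=1$. If a vertex points down, one UAV flies above the origin at height $0.382$. The other three fly at height $0.888$ and ground distance $0.934$. If a vertex points up, the central UAV flies at height $2.615$, and the others at height $0.535$ and ground distance $0.563$. The central UAV then serves the whole outskirts, and its region does not contain its own ground position. Both deployments are globally optimal.

By (5), two UAVs have equal heights exactly when their vertices lie in one horizontal plane. Hence none of the optima in Theorem 2 has a common height. The icosahedron needs at least four different heights, since its two extreme planes contain at most three vertices each and no plane contains more than five.

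*Remark.* For $\gamma=1$, the least distortion of a fixed region is twice its probability times its root-mean-square deviation from its centroid. This is the objective of optimum stratification under Neyman allocation [10]. Theorem 2 therefore also gives the optimal $4$, $6$, and $12$ strata for this bivariate source.

## V. Conclusion

For matched antennas and the Student source (1), we determined all parameter optimized quantizers with $6$ and $12$ levels, and with $4$ levels when $\gamma=1$. They form three-parameter families with unequal heights, in contrast to the unique common-height optimum on an interval. For the other $N>6$ we obtained only a lower bound. The cases $N=3$ and $N=5$, the tetrahedron for $\gamma>1$, and unmatched antennas are not settled here.

## Appendix A: Proof of Lemma 2

The last assertion follows from (3) if the cubic mean lies in $(v_r,v_R)$. Below this range it follows from the union bound, and above it is trivial.

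To prove (3), we may assume by continuity that all $w_n>0$. We describe a cap of size $w$ by $z=1-w$, the cosine of its radius. Put $z_*=1-v$ and define $a\in(0,1)$ by
$$
a^2=\frac{\cos^2r-z_*^2}{\cos^2r-\cos^2R}.
$$

*Step 1: one polygon.* Let $S(\delta,z)$ be half the area cut off from the cap $z$ by a great circle at distance $\delta$ from its center. For $0<z<1$ and $0<k\le a$, put $Z=kz/a$ and
$$
B(z,k)=\max_{0\le\delta\le\pi/2}\big[aS(\delta,Z)-S(\delta,z)\big].
$$
We claim that every convex spherical $j$-gon $P$ and every cap $\mathcal C$ with cosine radius $z$ satisfy
$$
|P\cap\mathcal C|-a|P|\le2\pi\big(1-a-z(1-k)\big)+2jB(z,k). \tag{8}
$$

We may assume that the center $\mathbf c$ lies in $P$. This is clear if $P\cap\mathcal C$ is empty. Otherwise, replacing $\mathbf c$ by its normalized projection onto the cone over $P$ can only enlarge $P\cap\mathcal C$. By continuity we take $\mathbf c$ in the interior of $P$.

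Let $x(\vartheta)$ be the cosine of the distance from $\mathbf c$ to $\partial P$ in direction $\vartheta$. In polar coordinates,
$$
|P\cap\mathcal C|-a|P|=\int\big[1-a-z(1-k)+\tau(x(\vartheta))\big]d\vartheta,\qquad \tau(x)=a(x-Z)-(x-z)_+ . \tag{9}
$$
The function $\tau$ is positive exactly between $Z$ and $x_0=(z-aZ)/(1-a)$. Let $2I(\delta)$ be the integral of $\tau_+\,d\vartheta$ along a whole great circle at distance $\delta$ from $\mathbf c$. It suffices to show $I(\delta)\le B$.

If $\cos\delta\le x_0$, then $\tau_+=a(x-Z)_+-(x-z)_+$ on this circle, so $I(\delta)=aS(\delta,Z)-S(\delta,z)\le B$. If $\cos\delta>x_0$, use the distance $\varrho$ from $\mathbf c$ as the integration variable. Since $\vartheta=\arccos(\tan\delta\cot\varrho)$, the derivative $d\vartheta/d\varrho$ increases with $\delta$. Hence $I(\delta)\le I(\arccos x_0)\le B$, which proves (8).

*Step 2: the choice of $k$.* We have $\partial_\delta S(\delta,z)=-\sqrt{(1-z^2/\cos^2\delta)_+}$. The maximum defining $B$ is therefore attained at
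$$
\cos^2\delta=z^2\,\frac{1-k^2}{1-a^2},
$$
provided this number is less than $1$. Let $2\beta$ and $2\theta$ be the central angles of the chords that this great circle cuts from the caps $z$ and $Z$. Right-triangle trigonometry and the envelope theorem give
$$
(1-z^2)\sin^2\beta=\frac{a^2-k^2}{1-k^2},\qquad \tan\beta=k\tan\theta,\qquad dB=\beta\,dz-\theta\,d(kz). \tag{10}
$$
At $z=z_*$ and $k_*=a\cos R/z_*$, we have $\delta=r$, $\theta=\theta_0$, and $1-\beta/\theta=f(v)$. Put $b=B(z_*,k_*)$.

Fix $z$ and let $k$ decrease from $a$. Then $\theta$ increases strictly from $0$ to $\pi/2$, and $B$ increases strictly from $0$. Let $k_1(z)$ be the value at which $\theta=\pi/3$. For $N=4$, put $k(z)=k_1(z)$. For $N\ge6$, let $k(z)$ be the least $k\ge k_1(z)$ with $B(z,k)\le b$. In both cases $k(z_*)=k_*$.

By the implicit function theorem, $k$ is locally a smooth function or the maximum of two. So it is locally Lipschitz, and almost everywhere its derivative is that of the branch $\theta=\pi/3$ or of the branch $B=b$. Along this curve, define
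$$
L(z)=1-a-z(1-k)+\tfrac3\pi(B-b),\qquad g(z)=1-\beta/\theta .
$$
By (10), $L'=-g$ on both branches. From (8) we obtain
$$
|P\cap\mathcal C|\le a|P|+2jb+2\pi L(z), \tag{11}
$$
for all $j\ge3$ if $N\ge6$, and for $j=3$ if $N=4$.

*Step 3: the variation of $g$.* We will use
$$
g\ge\frac{\sin(\theta-\beta)}\theta=\frac{(1-k)\sin\theta\cos\beta}{\theta}. \tag{12}
$$

On the branch $\theta=\pi/3$, the first two relations in (10) become
$$
\frac{1-k^2}{1-a^2}=\frac{1+3k^2}{1+3k^2z^2}.
$$
The right side increases in $k$. Logarithmic differentiation therefore gives
$$
0<k'\le(1-k^2)\frac{3kz}{1+3k^2z^2}\le\frac{\sqrt3}2(1-k^2).
$$
With $\beta=\arctan(\sqrt3k)$, (12), and the Cauchy–Schwarz inequality, we get
$$
-\frac{g'}g\le\frac{2k'\cos\beta}{1-k}\le\frac{\sqrt3(1+k)}{\sqrt{1+3k^2}}\le2. \tag{13}
$$

On the branch $B=b$, put $\mu=\beta/\theta$. Then $zk'=\mu-k$, which is nonnegative by concavity of the arctangent. So $(1-z^2)\sin^2\beta$ is nonincreasing, that is, $\beta'\le z\tan\beta/(1-z^2)$. Let $\psi(x)=\sin x\cos x/x$. Differentiating $\tan\beta=k\tan\theta$ gives
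$$
-g'=\frac{\beta'}\theta\Big(1-\frac{\psi(\theta)}{\psi(\beta)}\Big)+\frac{\mu\,\psi(\theta)(\mu-k)}{kz}.
$$
On $(0,\pi/3]$ we have $\tan x\le2x$, and hence $0\le-x\psi'(x)=\psi(x)-\cos2x\le1$. The first term divided by $g$ is thus at most
$$
\frac z{1-z^2}\cdot\frac{\beta}{\cos^2\beta}\cdot\frac{\psi(\beta)-\psi(\theta)}{\theta-\beta}\le\frac{4z}{1-z^2}.
$$
By (12), the second term divided by $g$ is at most
$$
\frac{\beta\sin\theta}{\theta\sin\beta}\cdot\frac{\mu-k}{(1-k)z}\le\frac1z\Big(1-\frac g{1-k}\Big)\le\frac{1-\psi(\pi/3)}z<\frac3{5z}.
$$
The sum of these two bounds exceeds $2$. In view of (13), it bounds $-g'/g$ on both branches. Consequently
$$
\frac{g(z)}{(1-z)^2}=H(z)\Gamma(z),\qquad \Gamma(z)=z^{-3/5}(1+z)^2,
$$
with $H$ positive and nondecreasing. The function $\Gamma$ decreases up to $3/7$ and then increases, and $\Gamma(1/3)<3.44<\Gamma(1/\sqrt3)$.

For $N\ge6$ we have $z_*>\cos R\ge1/\sqrt3$. So $g/(1-z)^2$ is at most $f(v)/v^2$ on $[1/3,z_*]$, and at least $f(v)/v^2$ on $[z_*,1)$. For $N=4$, (13) shows that $g/(1-z)^2$ is nondecreasing on all of $(0,1)$. Integrating $L'=-g$, we find for every admissible size $w$ that
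$$
L(1-w)\le L(z_*)+f(v)\,\frac{w^3-v^3}{3v^2}. \tag{14}
$$

*Step 4: summation.* Let $\mathbf c_n$ be the center of $\mathcal C_n$ and $z_n=1-w_n$. By continuity, assume that no four of the points $\mathbf c_n/z_n$ are coplanar. Let $P_n\subset S^2$ be the set on which $\langle\mathbf c_n/z_n,\mathbf u\rangle$ is largest. Then $\bigcup\mathcal C_n=\bigcup(P_n\cap\mathcal C_n)$.

The convex hull of these points is a simplicial polytope with $N'\le N$ vertices. The cells of its vertices are convex polygons with $6N'-12$ sides in total, and the other cells are empty. For $N=4$ there are four triangles. For $N\ge6$, an empty cell satisfies (11) with $j=6$, as one sees by shrinking a hexagon to a point. Summing (11) gives
$$
\Big|\bigcup_n\mathcal C_n\Big|\le4\pi a+(12N-24)\,b+2\pi\sum_nL(z_n).
$$
Applied to $\triangle_N$ and the cap of size $v$, formula (9) gives $|\triangle_N\cap\mathcal C|=a|\triangle_N|+b+\theta_0L(z_*)$. Multiplying by $12N-24$, we get
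$$
4\pi F(v)=4\pi a+(12N-24)\,b+2\pi NL(z_*).
$$
Subtracting and using (14) proves (3). ∎

## Appendix B: Proof of Theorem 1 for $N\ge6$

*Step 1: ranges of the parameters.* Put $\rho=\tan^2(R/2)=v_R/(2-v_R)$. Since $\theta_0\le\pi/4$, (2) yields
$$
\sin^2R\le\frac23,\qquad \rho<0.268,\qquad
\frac{\tan(R/2)}{\tan(r/2)}=\frac{\cos(\theta_0/2-\pi/12)}{\cos(\theta_0/2+\pi/12)}<\frac54,\qquad \frac{v_r}{v_R}\ge\frac{\sqrt3}2\cdot\frac45. \tag{15}
$$
As a function of $2/N$, the size $v_R$ vanishes at zero and has the increasing derivative $\frac{2\sqrt3}\pi(\theta_0/\sin\theta_0)^2$. Hence $Nv_R\le6(1-1/\sqrt3)<2.54$, which implies $\rho\le3/(2N-1)$.

We link levels $t$ and sizes $v$ by $t=t_{\eta_*}(v)$. Let $t_r$ and $T$ be the levels of $v_r$ and $v_R$. Let $E$ denote expectation under the probability measure $\varphi'(t)f(v)\,dt/W$ on $[\eta_*,T]$, where $W$ is the normalizing constant. Stationarity in (4) says
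$$
\bar v:=Ev=\frac{2\eta_*^2}{1+\eta_*^2}.
$$
Since $\varphi'$ is nondecreasing, $\bar v$ is at least the mean of the density $\frac N2f$. This density is bounded by $N/2$, so $1/N\le\bar v<v_R$. Therefore
$$
\nu:=\eta_*^2/\rho\in[1/3,1).
$$

For $\eta<1$, the set $\{\ell_{\mathbf p}\le t\}$ is a cap of size
$$
w=w_\eta(t)=\frac{2\eta(t-\eta)}{1-\eta^2},
$$
and is empty if $w<0$. For $t<1$, this size increases in $\eta$ until $2\eta/(1+\eta^2)=t$, where it equals $1-\sqrt{1-t^2}$, and then decreases. For $\eta=1$ and $t<1$ the set is empty, and we put $w_+=0$.

For $v\in[v_r,v_R]$ we have
$$
t^2=v(2-v)\frac{(1+y)^2}{4y},\qquad y=\eta_*^2\,\frac{2-v}v\in\Big[\nu,\frac{25}{16}\nu\Big]. \tag{16}
$$
Hence $w(2-w)\le t^2\le\frac43v(2-v)\le\frac89$. Since $v\le1-1/\sqrt3$, it follows that
$$
w\le\tfrac23\quad\text{and}\quad w\le\tfrac85v\qquad\text{for }t_r\le t\le T. \tag{17}
$$

*Step 2: reduction to one parameter.* By the layer-cake formula,
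$$
\int\varphi\big(\min_n\ell_{\mathbf p_n}\big)d\sigma\ge\varphi(T)-\int_0^T\varphi'(t)\,\sigma\big(\min_n\ell_{\mathbf p_n}\le t\big)\,dt. \tag{18}
$$
Similarly, $M_N(\varphi)=\varphi(T)-\int_{\eta_*}^T\varphi'(t)F(v)\,dt$. We use the union bound for $t\le t_r$ and Lemma 2 for $t_r<t<T$. The left side of (18) is then at least $M_N(\varphi)-\frac12\sum_nJ(\eta_n)$, where
$$
J(\eta)=\int_0^{t_r}\varphi'(t)(w_+-v_+)\,dt+\int_{t_r}^T\varphi'(t)f(v)\frac{w_+^3-v^3}{3v^2}\,dt .
$$
Clearly $J(\eta_*)=0$. We show that $J(\eta)<0$ for all $\eta\ne\eta_*$.

Once $2\eta/(1+\eta^2)$ exceeds $T$, all sizes decrease in $\eta$, so $J$ is nonincreasing. This threshold lies strictly above $\eta_*$, because $2\eta_*/(1+\eta_*^2)=t_{\eta_*}(\bar v)<T$. We may thus assume $2\eta/(1+\eta^2)\le T$. With $\xi=\eta\eta_*/\rho$, this reads
$$
2\xi(1+\rho)\le(1+\nu)(1+\eta^2),\qquad \eta^2=\rho\xi^2/\nu. \tag{19}
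$$

*Step 3: an upper bound on $J$.* Direct computation gives
$$
w-v=-AY,\qquad A=\frac{\eta_*-\eta}{\eta_*(1-\eta^2)},\qquad Y=v-\eta\eta_*(2-v),
$$
and hence $E(w-v)=-A^2(1-\eta^2)\bar v$. Moreover,
$$
\frac{w_+^3-v^3}{3v^2}\le w-v+C\,\frac{(w-v)^2}v
$$
holds with $C=1$ if $w\le v$, and with $C=6/5$ if $w\le\frac85v$. Therefore
$$
\frac JW\le-A^2(1-\eta^2)\bar v+CA^2\,E\Big[\frac{Y^2}v1_{v>v_r}\Big]+\frac KW, \tag{20}
$$
where
$$
K=\int_0^{\eta_*}\varphi'w_+\,dt+\int_{\eta_*}^T\varphi'f\,w_-\,dt .
$$

Only levels between $\eta$ and $\eta_*$ contribute to $K$. Over these levels, $\int|w|\,dt=A^2(1-\eta^2)\eta\eta_*^2$. Let $\Phi$ be the mean of $\varphi'$ on $[\eta_*,T]$ with respect to $(v_R-v)f(v)\,dt$. Then
$$
K\le A^2(1-\eta^2)\,\eta\eta_*^2\,\Phi. \tag{21}
$$
For $\eta<\eta_*$ this follows from monotonicity of $\varphi'$. For $\eta>\eta_*$ it follows from Chebyshev's integral inequality, since $w_-/(v_R-v)$ is proportional to the nonincreasing function $(\eta-t)_+/(T-t)$.

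By (15), $\int(v_R-v)f\,dv\ge\frac12\big(v_R^2-(v_R-v_r)^2\big)\ge0.45\,v_R^2$. Thus
$$
\frac\Phi W\le\frac{2\eta_*}{1-\eta_*^2}\cdot\frac{v_R-\bar v}{0.45\,v_R^2}.
$$
Substituting this in (21) gives $K/W\le A^2(1-\eta^2)\bar v\,\zeta\xi$, where
$$
\zeta=\frac{(1+\rho)(1-\nu)}{0.9\,(1-\rho\nu)}\le\min\{1.04,\ 2(1-\nu)\}.
$$
For $v\in[v_r,v_R]$, (15) also gives $1-\frac{25}{16}\xi\le Y/v\le1-\xi$. By (20), it remains to prove
$$
C\max\Big\{1-\xi,\ \frac{25}{16}\xi-1\Big\}^2<(1-\eta^2)(1-\zeta\xi). \tag{22}
$$
By (17) we may always take $C=6/5$. If $\xi\le1/3$, then $A\ge0$ and $Y>0$ on $[v_r,v_R]$, so we may take $C=1$.

*Step 4: proof of (22).* For $\xi\le4/5$, the right side is at least $\Pi(\xi)=(1-0.804\xi^2)(1-1.04\xi)$.

- For $0<\xi\le1/3$, we have $\Pi\ge1-1.04\xi-0.804\xi^2>(1-\xi)^2$.
- On $[1/3,3/4]$, the maximum in (22) is $1-\xi$. The polynomial $\Pi-\frac65(1-\xi)^2$ is concave there and exceeds $0.04$ at both ends.
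- On $[3/4,4/5]$, the left side of (22) is at most $0.075$, while $\Pi\ge\Pi(4/5)>0.08$.

Now let $\xi>4/5$. Condition (19) persists when $\eta$ is lowered, so it holds at $\xi=4/5$:
$$
(1+\nu)(1+0.64\rho/\nu)-1.6(1+\rho)\ge0 .
$$
The left side is convex in $\nu$ and affine in $\rho$. It is negative at the four corners of $[\frac13,\frac12]\times[0,0.268]$, so $\nu>1/2$. Then (16) gives $T^2\le3/4$, and hence $\eta^2\le1/3$.

Eliminating $\rho$ from (19) yields
$$
(1-\nu)\big(1+\eta^2-2\eta^2/\xi\big)\le2(1-\xi)\big(1-\eta^2/\xi\big).
$$
Here $1-\eta^2/\xi\ge7/12$, and $1+\eta^2-2\eta^2/\xi\ge(1-\eta^2/\xi)-1/12$. Therefore $\xi<1$ and $1-\nu\le\frac73(1-\xi)$, so that $\zeta\le5(1-\xi)$. The right side of (22) minus the left side is then at least
$$
\tfrac23\big(1-5\xi(1-\xi)\big)-\tfrac65\big(\tfrac{25}{16}\xi-1\big)^2\ge0.4\xi^2+0.4\xi-\tfrac8{15}>0 .
$$
This proves (22), and with it the inequality of the theorem.

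*Step 5: equality.* Equality forces $\eta_n=\eta_*$ for all $n$. Equality in (18) forces $\min_n\ell_{\mathbf p_n}\le T$ everywhere, so the caps of radius $R$ around the $\mathbf c_n$ cover the sphere.

Fejes Tóth's covering theorem [4, Ch. V] states that $N\ge4$ congruent caps covering $S^2$ have radius at least the number $R$ in (2). It allows equality only if the centers are the vertices of a regular tetrahedron, octahedron, or icosahedron. Conversely, these configurations attain $M_N(\varphi)$, because their Voronoi cells split into copies of $\triangle_N$. ∎

## Appendix C: Proof of Theorem 1 for $N=4$

Here $\varphi(t)=t$, $v_r=1-1/\sqrt3$, and $v_R=2/3$. By (7), in the notation of Appendix B,
$$
m=1-\bar v=0.74485\ldots,\qquad M_4=0.66722\ldots,\qquad \eta_*=0.38239\ldots,\qquad T<1.127 .
$$

We first exclude large parameters. Let $T_0=5/(2\sqrt7)$. The layer-cake formula up to $T_0$ and the union bound give
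$$
\int\min_n\ell_{\mathbf p_n}\,d\sigma\ge T_0-\sum_{n=1}^4G(\eta_n),\qquad G(\eta)=\frac{\eta(T_0-\eta)_+^2}{2(1-\eta^2)},\quad G(1)=0.
$$
On $(0,T_0)$, the derivative $G'$ has the sign of $T_0-\eta(3-\eta^2)/(1+\eta^2)$. So $G$ increases up to $G(1/\sqrt7)=3/(16\sqrt7)$ and is nonincreasing afterwards. If some $\eta_n\ge0.52$, the cost is at least
$$
\frac{31}{16\sqrt7}-G(0.52)>0.6679>M_4 .
$$

We may therefore assume that all parameters are below $0.52$. Then $T<(1+\eta^2)/(2\eta)$, so all sizes at levels $t\le T$ are below $1$ and Lemma 2 applies. As in Appendix B, it suffices to show $J(\eta)<0$ for $\eta\ne\eta_*$.

On $[v_r,v_R]$, the ratio $Y/v$ is positive and increasing. If $\eta<\eta_*$, then $w<v$ there, and (20) holds with $C=1$. If $\eta>\eta_*$, then $w/v$ increases in $v$ and is less than $1/v_R=3/2$, so (20) holds with $C=6/5$.

Now (21) holds with $\Phi=1$, and $W=(1-\eta_*^2)/(4\eta_*)$. The event $v>v_r$ has probability $2/\sqrt3-1$, and on it $Y^2/v\le\frac23(1-2\eta\eta_*)^2$. Hence
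$$
\frac J{WA^2}\le0.104\,C(1-2\eta\eta_*)^2-(1-\eta^2)(1-m)\Big(1-\frac{2\eta\eta_*}m\Big).
$$
For $\eta<\eta_*$, the right side is at most $0.104-0.132<0$. For $\eta_*<\eta<0.52$, it is at most $0.063-0.086<0$. The equality case follows from Step 5 of Appendix B. ∎
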